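# Second-Best Approximations in Symmetric Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer and a seller draw their values independently from the same known distribution, which is nonnegative and has finite mean. In this setting a fixed price guarantees exactly $1/2$ of the first-best gains from trade and, as Kang, Pernice and Vondrák proved, exactly $(2+\sqrt2)/4\approx0.854$ of the first-best welfare. We determine to within $0.01$ how far these guarantees can be raised by any mechanism that is Bayesian incentive compatible, interim individually rational and budget balanced.

The optimal guarantee lies between $5/6$ and $0.8423$ for gains from trade, and between $15/16$ and $0.9474$ for welfare. In particular, the uniform distribution, with its classical ratio $27/32$, is close to the worst case but is not the worst case. For $n$ buyers and $n$ sellers with i.i.d. values we obtain the exact asymptotics. The worst-case relative loss is $(1+o(1))/(4\sqrt\pi\,n^{3/2})$ for gains from trade, and half of that for welfare.

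## 1 Introduction

A seller owns an indivisible item and values it at $S$, and a buyer values it at $B$. We study the *symmetric* case, in which $B$ and $S$ are independent draws from one distribution $F$. A mechanism is judged by its expected gains from trade or its expected welfare. The corresponding *first-best* benchmarks are $\mathbb E(B-S)_+$ and $\mathbb E\max\{B,S\}$.

By the theorem of Myerson and Satterthwaite [MS83], incentives, voluntary participation and budget balance generally rule out the first best. The best mechanism that respects these constraints is called the *second best*. Their standard example is symmetric: for uniform $F$, the second best obtains $27/32$ of the first-best gains from trade (see also [CS83]).

Kang, Pernice and Vondrák [KPV22] settled the symmetric case for dominant-strategy mechanisms, which here are essentially fixed prices. Their results do not say how much of the remaining loss is due to fixed prices and how much is unavoidable. We show that about a third of it is unavoidable, for both objectives.

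### 1.1 Prior Work

In the symmetric case, the median price [McA08], the mean price [KV19] and a sampled price [BGG20] each obtain half of the first-best gains from trade. No fixed price guarantees more. The optimal fixed-price guarantee for welfare is $(2+\sqrt2)/4$ [KPV22]. Cai and Wu [CW23] analyze prices defined by quantiles and order statistics. Without symmetry, the optimal fixed-price guarantee for welfare is $0.738\ldots$ [JGC26, LSD+26].

For arbitrary independent distributions, the second best guarantees exactly $1/2$ of the gains from trade [LQRW26] and about $0.888$ of the welfare [LQW26a]. For bounded values and a buyer with a monotone hazard rate, the former constant becomes $0.7249\ldots$ [LQW26b]. As far as we know, $1/2$ and $0.888$ were also the best guarantees for general symmetric instances. We know of no symmetric example in the literature worse than the uniform one.

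With $n$ agents on each side and fixed smooth distributions, the optimal relative loss has order $n^{-2}$ [GS89, RSW94, SW02]. Without distributional assumptions, trade reduction loses at most a $1/k$ fraction when there are $k$ efficient trades [McA92].

We use three known tools:

- the Lagrangian bound of [MS83];
- the characterization of the marginals of a bounded function [Kel61, GKRS91];
- the idea of mixing a mechanism that runs a deficit with one that runs a surplus [BN04].

The new step is to construct three allocation rules, independent of $F$, such that for every $F$ some mixture of them is budget balanced and nearly attains the optimal worst-case ratio.

### 1.2 Our Results

All results concern i.i.d. nonnegative values with finite mean, with $F$ known to the designer. No regularity is assumed, and atoms are allowed.

1. The second best always obtains $5/6$ of the first-best gains from trade. For a piecewise uniform distribution it obtains less than $0.8423$ (Theorem 7).
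2. The second best always obtains $15/16$ of the first-best welfare. For an exponential distribution with an atom at zero it obtains less than $0.9474$ (Theorem 10).
3. With $n$ buyers and $n$ sellers, the worst-case relative loss is asymptotic to $1/(4\sqrt\pi\,n^{3/2})$ for gains from trade and to $1/(8\sqrt\pi\,n^{3/2})$ for welfare (Theorem 11).

We do not determine the two bilateral constants exactly.

| Mechanisms | Welfare | Gains from trade |
|---|---|---|
| Fixed price | $(2+\sqrt2)/4$ | $1/2$ |
| Second best, earlier bounds | $[0.888,\ 0.961]$ | $[0.5,\ 0.84375]$ |
| Second best, this paper | $[0.9375,\ 0.9474]$ | $[0.8333,\ 0.8423]$ |

*Table 1: Worst-case ratios in symmetric bilateral trade. The earlier upper bounds come from the uniform distribution.*

## 2 Model

**Symmetric Markets.** There are $n$ buyers who each want one item and $n$ sellers who each own one. Items are identical, and $n=1$ unless stated otherwise. The values are i.i.d. from a nondegenerate distribution $F$ on $\mathbb R_+$ with finite mean and quantile function $v$. We write $\tau=t(1-t)$.

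**Mechanisms.** A possibly randomized mechanism is *feasible* if it is Bayesian incentive compatible, interim individually rational, and has no expected deficit. For independent values, a standard change of payments then balances the budget exactly at every profile [BN09]. So our results also hold under strong budget balance.

**Gains from Trade and Welfare.** We write $\mathsf{GFT}$ for the expected gains from trade of a mechanism and $\mathsf W=n\,\mathbb E[S]+\mathsf{GFT}$ for its expected welfare. For $n=1$ the first-best benchmarks are
$$\mathsf{OPT\text{-}GFT}=\int_0^\infty F(z)(1-F(z))\,dz,\qquad \mathsf{OPT\text{-}W}=\int_0^\infty(1-F(z)^2)\,dz .$$
Let $\gamma_n$ be the infimum over $F$ of the best ratio $\mathsf{GFT}/\mathsf{OPT\text{-}GFT}$ of a feasible mechanism. Define $\omega_n$ in the same way for welfare.

**Quantile Rules.** An agent who reports $z$ is assigned a uniformly random quantile in $[F(z-),F(z)]$. A *quantile rule* chooses the trades as a function of the quantiles. We require each buyer's interim probability of trade to be nondecreasing in her quantile, and each seller's to be nonincreasing.

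Let $Y(t)$ and $X(t)$ be these probabilities at quantile $t$, summed over the buyers and over the sellers respectively. All our rules satisfy $Y(0)=0$ and $X(t)=O(1-t)$. Define
$$D(t)=\int_t^1(Y-X),\qquad \sigma(t)=D(t)-(1-t)Y(t)-tX(t).\tag{1}$$

The next two lemmas are forms of the payment identities in [MS83]. They are derived in the appendix.

**Lemma 1.** *For every $F$, a quantile rule has payments that make it Bayesian incentive compatible and interim individually rational, with*
$$\mathsf{GFT}=\int_0^\infty D(F(z))\,dz,\qquad\text{expected budget surplus}=\int_0^\infty\sigma(F(z))\,dz .$$

**Lemma 2.** *Suppose that $v$ is locally absolutely continuous on $[0,1)$, and let $\lambda\ge0$. Put*
$$\varphi(b)=(1+\lambda)v(b)-\lambda(1-b)v'(b),\qquad \psi(s)=(1+\lambda)v(s)+\lambda s\,v'(s).$$
*Every feasible mechanism satisfies $\mathsf{GFT}\le\mathbb E\big[\sum\varphi(b_i)-\sum\psi(s_j)\big]$, where the sums run over the quantiles of the buyers and sellers who trade. For $n=1$ this is at most $\mathbb E(\varphi(b)-\psi(s))_+$.*

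We also need the following known theorem.

**Theorem 3** ([Kel61]; see also [GKRS91]). *Let $X,Y:[0,1]\to[0,1]$ be measurable with the same integral $M$. They are the marginals of a measurable function $x:[0,1]^2\to[0,1]$ if and only if $\int_AX+\int_{A'}Y-M\le|A|\,|A'|$ for all measurable $A,A'\subseteq[0,1]$.*

For nonincreasing $X$ and nondecreasing $Y$, this condition reduces to
$$\Phi(s,u):=su+\int_s^1X-\int_{1-u}^1Y\ \ge\ 0\qquad\text{for all }s,u\in[0,1].\tag{2}$$
After a change of $x$ on null sets, the marginals are correct at every point.

## 3 Main Results

We first reduce the design of a mechanism for all $F$ to the existence of three quantile rules. We then treat gains from trade, welfare and large markets in turn.

### 3.1 Three Rules Suffice

For $n=1$, equations (1) can be inverted. Given a $C^1$ function $D$ with $D(0)=D(1)=0$ and a function $\sigma$, set
$$Y=D-tD'-\sigma,\qquad X=D+(1-t)D'-\sigma.\tag{3}$$
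Then (1) holds, and $X$ and $Y$ have the same integral. Call $(D,\sigma)$ *implementable* if these $X$ and $Y$ come from a quantile rule.

For example, posting a sample from $F$ as the price implements $(\tau/2,0)$. One would like to scale this up to $(\frac56\tau,0)$, but that pair violates (2) at $s=u=0.35$. We instead perturb it in three ways and let $F$ decide which perturbations to use.

**Proposition 4.** *Let $g,h_1,h_2$ be $C^1$ functions that vanish at $0$ and $1$, with $h_2\le0$, and let $c>0$. Suppose that the following pairs are implementable:*
$$\text{rule 0: }(g,\,-c\,h_1),\qquad\text{rule 1: }(g+h_1,\,-2h_1),\qquad\text{rule 2: }(g+h_2,\,-2h_2).$$
*Then for every $F$ some feasible mechanism has $\mathsf{GFT}=\int_0^\infty g(F(z))\,dz$.*

*Proof.* Let $A_i=\int_0^\infty h_i(F(z))\,dz$. These integrals are finite because $h_i(t)=O(1-t)$, and $A_2\le0$. We apply Lemma 1.

If $A_1\le0$, use rule 0. Its surplus is $-cA_1\ge0$, and its gains from trade are as claimed.

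If $A_1>0$, choose $w\in[0,1]$ with $wA_1+(1-w)A_2=0$. Use rule 1 with probability $w$ and rule 2 otherwise. The perturbations cancel both in the gains from trade and in the surplus. ∎

### 3.2 Approximation of Gains from Trade

**Lemma 5.** *The hypotheses of Proposition 4 hold for*
$$g=\tfrac56\tau,\qquad h_1=9\tau^4-\tfrac25\tau^2,\qquad h_2=-\tfrac34\tau^2(1-2t)^2,\qquad c=\tfrac32 .$$

The proof, in the appendix, checks monotonicity and (2) for the polynomials given by (3). The next example shows that the constant $5/6$ cannot be raised much.

**Lemma 6.** *Let $F$ have density $1/24$ on $[4,24]$ and $1/48$ on $[0,4]\cup[24,28]$. Every feasible mechanism has $\mathsf{GFT}\le\frac{6051}{7184}\,\mathsf{OPT\text{-}GFT}$.*

*Proof.* Here $v'=24$ on $(\frac1{12},\frac{11}{12})$ and $v'=48$ elsewhere. So $\mathsf{OPT\text{-}GFT}=\int_0^1\tau v'\,dt=449/108$.

Apply Lemma 2 with $\lambda=1/2$. Since $v(1-t)=28-v(t)$, we have $\varphi(b)=42-\psi(1-b)$. Hence $\mathsf{GFT}\le\mathbb E(42-Z-Z')_+$, where $Z$ and $Z'$ are independent copies of $\psi(s)$.

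The variable $Z$ is uniform on $[0,8]$ with probability $1/12$ and uniform on $[7,47]$ with probability $5/6$. Otherwise it is at least $58$ and contributes nothing. Therefore
$$\mathsf{GFT}\le\frac{34}{144}+\frac{2}{12\cdot48}\cdot\frac{31^2+16/3}{2}+\frac{28^3}{6\cdot48^2}=\frac{2017}{576}.$$
Dividing by $449/108$ gives the claim. ∎

Proposition 4 and Lemmas 5 and 6 give the following.

**Theorem 7.** $\ \dfrac56\le\gamma_1\le\dfrac{6051}{7184}<0.8423<\dfrac{27}{32}$.

### 3.3 Approximation of Welfare

We have $\mathbb E[S]=\int_0^\infty(1-F)$. So a mechanism obtains $15/16$ of the first-best welfare exactly when $\mathsf{GFT}\ge\int_0^\infty g_0(F(z))\,dz$, where
$$g_0(t)=\tfrac{15}{16}(1-t^2)-(1-t).$$
The tangent to $g_0$ at $t_*=1/\sqrt{15}$ passes through the origin. Let $g$ equal this tangent on $[0,t_*]$ and $g_0$ on $[t_*,1]$. By concavity, $g\ge g_0$.

**Lemma 8.** *Write $r=1-t$. Let $p=r^2(0.74-r)^2$ for $r\le0.74$ and $p=0$ otherwise. The hypotheses of Proposition 4 hold for the function $g$ above and*
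$$h_2=-\tfrac{25}2\,p\,(r-0.32)^2,\qquad h_1=h_2+\tfrac13p,\qquad c=\tfrac95 .$$

This lemma is also proved in the appendix.

**Lemma 9.** *Let $F(z)=1-\frac34e^{-z}$ for $z\ge0$. Every feasible mechanism has $\mathsf W<0.9474\,\mathsf{OPT\text{-}W}$.*

*Proof.* We have $\mathbb E[S]=3/4$ and $\mathsf{OPT\text{-}W}=39/32$. Apply Lemma 2 with $\lambda=1/2$. Below quantile $1/4$, both $\varphi$ and $\psi$ vanish. Above it, $v(t)=\ln\frac{3}{4(1-t)}$ and
$$\varphi(b)=\tfrac32\big(v(b)-\tfrac13\big),\qquad\psi(s)=\tfrac32\Big(v(s)+\frac{s}{3(1-s)}\Big).$$
For $a\ge0$ we have $\mathbb E(\varphi(b)-\frac32a)_+=\frac98e^{-1/3-a}$. Integrating over $s$, with the substitution $y=\frac3{4(1-s)}$, gives
$$\mathsf{GFT}\le\frac9{32}\Big(e^{-1/3}+3\int_1^\infty y^{-3}e^{-4y/9}\,dy\Big).$$
The integral is the exponential integral $E_3(4/9)<0.24066$, and $e^{-1/3}<0.71654$. So $\mathsf{GFT}<0.4046$, and the welfare ratio is below $1.1546\cdot32/39<0.9474$. ∎

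Proposition 4 and Lemmas 8 and 9 give the following.

**Theorem 10.** $\ \dfrac{15}{16}\le\omega_1<0.9474$.

### 3.4 Best-Possible Approximations in Large Markets

As the market grows, the worst case can be found exactly.

**Theorem 11.** *As $n\to\infty$,*
$$1-\gamma_n=\frac{1+o(1)}{4\sqrt\pi\,n^{3/2}},\qquad 1-\omega_n=\frac{1+o(1)}{8\sqrt\pi\,n^{3/2}}.$$

The mechanism pairs the agents efficiently and cancels the trades whose quantiles differ by less than about $1/(2n)$. This is a quantile version of a double auction with a transaction fee [Tat05].

The hard distribution is bimodal. Almost all of its spread lies in a window of quantiles around the median, of width much larger than $1/n$ and much smaller than $1/\sqrt n$. The market clears in this window only rarely, but the values there are far apart. This is why the rate is slower than the rate $n^{-2}$ for a fixed smooth distribution. The proof is in the appendix.

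## 4 Concluding Remarks

Symmetry raises the second-best guarantee for gains from trade from $1/2$ to at least $5/6$. Within the symmetric case, replacing fixed prices by Bayesian mechanisms lowers the worst-case welfare loss from $14.6\%$ to between $5.26\%$ and $6.25\%$. The cost is that the designer must know $F$ rather than only its mean, and that incentives and participation hold only at the interim stage.

The exact values of $\gamma_1$ and $\omega_1$ remain open. We do not expect either end of either interval to be tight.

## A Omitted Proofs

### Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Almost surely, an agent's value exceeds $z$ exactly when her quantile exceeds $F(z)$. So $D(F(z))$ is the expected number of trading buyers with value above $z$, minus the same count for sellers. Integrating over $z$ gives $\mathsf{GFT}$.

The interim probabilities of trade are monotone in the reported values, so the envelope payments are incentive compatible. Choose them so that a buyer of value $z$ has as utility the integral of her interim probability over $[0,z]$, and a seller the integral of hers over $[z,\infty)$. These utilities are nonnegative.

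Since $F$ has only countably many atoms, the total expected utility is
$$\int_0^\infty\big[(1-F)\,Y(F)+F\,X(F)\big]\,dz .$$
The surplus is $\mathsf{GFT}$ minus this quantity. ∎

*Proof of Lemma 2.* The envelope theorem and individual rationality show that a buyer's expected utility is at least $\mathbb E[(1-b)v'(b)\mathbf 1_{\text{she trades}}]$. Likewise a seller's is at least $\mathbb E[s\,v'(s)\mathbf 1_{\text{she trades}}]$.

Let $U$ be the sum of these bounds. With no deficit we have $U\le\mathsf{GFT}$, and so $\mathsf{GFT}\le(1+\lambda)\mathsf{GFT}-\lambda U$. This is the stated bound. ∎

### A finite test for condition (2)

**Lemma 12.** *Let $X$ be continuous and nonincreasing, and let $Y$ be Lipschitz. For $s_1\ge s_2$ put $u_i=X(s_i)$ and $\Phi_i=\Phi(s_i,u_i)$. Suppose that $Y'(1-u)\le K$ for almost all $u\in[u_1,u_2]$, that $\Phi_1,\Phi_2\ge0$, and that*
$$\sqrt{\Phi_1}+\sqrt{\Phi_2}\ \ge\ (u_2-u_1)\sqrt{K/2}.\tag{4}$$
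*Then $\Phi(s,u)\ge0$ for all $s\in[0,1]$ and $u\in[u_1,u_2]$.*

*Proof.* Let $\Psi(u)=\min_s\Phi(s,u)$. Since $\partial_s\Phi=u-X(s)$ is nondecreasing in $s$, we have $\Psi(u_i)=\Phi_i$.

On $[u_1,u_2]$, the function $\Psi(u)-Ku^2/2$ is a minimum of concave functions and hence is concave. So at $u=(1-w)u_1+wu_2$ with $0<w<1$,
$$\Psi(u)\ge(1-w)\Phi_1+w\Phi_2-\tfrac K2\,w(1-w)(u_2-u_1)^2 .$$
By Cauchy–Schwarz, $\Phi_1/w+\Phi_2/(1-w)\ge(\sqrt{\Phi_1}+\sqrt{\Phi_2})^2$. Together with (4), this makes the right side nonnegative. ∎

In the next two proofs we write $\xi(r)=X(1-r)$. Each table row lists $u=\xi(r)$ to four decimals and a lower bound on $10^5\,\Phi(1-r,u)$, where
$$\Phi(1-r,u)=(1-r)u+\int_u^r\xi-D(1-u).$$
The decimals in the definitions of the rules are exact.

### Proof of Lemma 5

All three pairs are symmetric about $t=1/2$, so $Y=\xi$. In this proof $\tau=r(1-r)$. From (3),
$$\xi_0=\tfrac56r^2+\tfrac32h_1(r),\qquad \xi_1=\tfrac{13}{30}r^2+\tfrac25r^4+9r^4(1-r)^3(5r-1),$$
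$$\xi_2=\tfrac1{12}r^2+\tfrac34r^4\big(1+12(1-r)^2\big).$$
Each has $\xi(0)=0$ and $\xi(1)=5/6$.

*Slopes.* We have
$$h_1'=(36\tau^2-0.8)\,\tau\,(1-2r),\qquad h_1''=-0.8+4.8\tau+108\tau^2-504\tau^3 .$$
Then $|h_1'|\le0.8\tau$. Indeed, if $\tau\le0.21$ then $|36\tau^2-0.8|\le0.8$, and otherwise $|1-2r|\le0.4$ and $|36\tau^2-0.8|\le1.45$. Also $-0.8\le h_1''\le0.7$, with the maximum near $\tau=0.162$.

*Rule 0.* Here $\xi_0'=\frac53r+\frac32h_1'$, which lies in $[0,2]$.

*Rule 1.* Here $\xi_1'=r(\frac53-h_1'')+2h_1'\le\frac{37}{15}r+1.6\tau\le\frac52$. This derivative is clearly nonnegative where $h_1'\ge0$. Where $h_1'<0$ there are two cases.

- If $r\ge1/2$, then $\xi_1'\ge r(\frac53-0.7-0.8)\ge0$.
- If $r<1/2$, then $\tau<0.15$ and $h_1'\ge-r(0.8-36\tau^2)$. Hence $\xi_1'\ge r\big(\frac{13}{15}-4.8\tau-36\tau^2(1-14\tau)\big)\ge r(\frac{13}{15}-0.72-0.03)\ge0$.

*Rule 2.* Here $\xi_2'(1-u)=3q(u)+(1-u)/6$, where $q(u)=(1-u)^3(1-6u+18u^2)\ge0$. Since $q'=-3(1-u)^2(3-20u+30u^2)$, the only interior local maximum of $q$ is near $u=0.439$, and its value is below $1/3$. Also $q(1/5)<1/3$. So $0\le\xi_2'(1-u)\le19/6$ for all $u$, and $\xi_2'(1-u)\le6/5$ for $u\ge1/5$.

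*Condition (2).* Consecutive rows of Table 2 satisfy (4) with $K=2$ for rule 0 and $K=5/2$ for rule 1. For rule 2, take $K=19/6$ up to the row $r=0.5$ and $K=6/5$ from that row on.

| $r$ | rule 0: $u$ | $10^5\Phi$ | rule 1: $u$ | $10^5\Phi$ | rule 2: $u$ | $10^5\Phi$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| .20 | .0268 | 118 | .0180 | 90 | .0137 | 49 |
| .25 | .0477 | 122 | .0324 | 90 | .0279 | 49 |
| .29 | .0689 | 105 | .0495 | 72 | .0444 | 39 |
| .32 | .0872 | 85 | .0664 | 54 | .0600 | 30 |
| .35 | .1072 | 64 | .0869 | 41 | .0785 | 25 |
| .38 | .1286 | 45 | .1112 | 38 | .0998 | 25 |
| .41 | .1512 | 32 | .1390 | 48 | .1237 | 29 |
| .44 | .1747 | 26 | .1700 | 65 | .1500 | 37 |
| .47 | .1988 | 27 | .2035 | 80 | .1784 | 43 |
| .50 | .2236 | 34 | .2388 | 84 | .2083 | 44 |
| .53 | .2488 | 44 | .2749 | 75 | .2395 | 41 |
| .56 | .2747 | 55 | .3109 | 58 | .2712 | 34 |
| .59 | .3012 | 65 | .3459 | 42 | .3032 | 26 |
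| .62 | .3286 | 71 | .3789 | 36 | .3349 | 20 |
| .65 | .3572 | 73 | .4095 | 41 | .3659 | 19 |

*Table 2: The rules for gains from trade.*

By Lemma 12, $\Phi(s,u)\ge0$ whenever $u\le X(0.35)$. Since $\Phi(s,u)=\Phi(u,s)$ and $X(0.35)\ge0.35$, the same holds whenever $s\le0.35$. In the remaining region $\partial_s\Phi=u-X(s)>0$, so $\Phi(s,u)\ge\Phi(0.35,u)\ge0$. Theorem 3 now provides the three rules. ∎

### Proof of Lemma 8

Note that $t_*<0.26$. For $t\le0.26$, all three rules have
$$Y=\tfrac1{16}(15t^2-1)_+,\qquad X=\tfrac{15}{16}\big(1-\max\{t,t_*\}\big)^2 .$$
These are monotone. On all of $[0,1]$, the functions $X$ and $Y$ are continuous, with $X(1)=Y(0)=0$ and $Y(1)=7/8$. For $r\le0.74$, equation (3) gives
$$\xi_2=0.236572r^2+19.965r^4-53r^5+37.5r^6,\qquad\xi_1=\xi_2+\tfrac13(0.5476r^2-r^4),$$
$$\xi_0=\tfrac{15}{16}r^2-\tfrac95d(r),\qquad\text{where }d(r)=-h_1(1-r).$$

*Slopes of rules 1 and 2.* Both $\xi_1'$ and $\xi_2'$ have the form $ar+r^3(b-265r+225r^2)$ with $a>0$ and $b>78.5$. The quadratic has negative discriminant, so both derivatives are nonnegative.

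The function $Y'(1-r)$ is a quintic in $r$. Its Bernstein coefficients, to two decimals, are as follows.

| | on $[0,\,0.4]$ | on $[0.4,\,0.74]$ |
|---|---|---|
| rule 1 | 2.91, 0.07, 1.00, 1.80, 1.86, 1.53 | 1.53, 1.25, 0.69, 0.06, 0.10, 1.02 |
| rule 2 | 3.28, 0.23, 1.01, 1.72, 1.74, 1.41 | 1.41, 1.13, 0.59, 0.02, 0.12, 1.12 |

A polynomial lies between its smallest and largest Bernstein coefficients, so $0\le Y'\le10/3$.

*Slopes of rule 0.* We have $d'(r)=r\,(d''(0)-r\,C(r))$, where $d''(0)<1.04$ and
$$C(r)=17.3456-\tfrac{235.58}{3}r+132.5r^2-75r^3 .$$
The cubic $C$ is decreasing, by the same discriminant calculation, and $C(0.74)>0$. So $d'\le1.04r$. This gives $\xi_0'\ge0$ and $Y'(1-r)=\frac{15}8(1-r)+\frac95d'(r)\le2$.

For a lower bound on $Y'$, let $m=r(0.74-r)(r-0.32)$. On $[0,0.74]$ we have $|m|\le0.025$, $|m'|\le0.32$ and $|p'|\le0.203$. Hence $d'=25mm'-p'/3\ge-0.268$, and $Y'\ge\frac{15}8\cdot0.26-\frac95\cdot0.268>0$.

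*Condition (2).* Consecutive rows of Table 3 satisfy (4) with $K=2$ for rule 0 and $K=10/3$ for rules 1 and 2.

| $r$ | rule 0: $u$ | $10^5\Phi$ | rule 1: $u$ | $10^5\Phi$ | rule 2: $u$ | $10^5\Phi$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| .15 | .0207 | 74 | .0158 | 61 | .0118 | 39 |
| .20 | .0407 | 86 | .0336 | 79 | .0268 | 46 |
| .25 | .0659 | 81 | .0603 | 87 | .0502 | 46 |
| .30 | .0947 | 70 | .0953 | 85 | .0816 | 51 |
| .34 | .1193 | 61 | .1279 | 72 | .1113 | 59 |
| .38 | .1451 | 55 | .1628 | 51 | .1434 | 65 |
| .41 | .1652 | 51 | .1893 | 38 | .1680 | 68 |
| .44 | .1863 | 50 | .2150 | 34 | .1922 | 70 |
| .47 | .2086 | 51 | .2392 | 40 | .2152 | 74 |
| .50 | .2325 | 57 | .2614 | 56 | .2366 | 77 |
| .55 | .2771 | 95 | .2938 | 89 | .2691 | 80 |
| .60 | .3293 | 205 | .3235 | 121 | .3009 | 75 |
| .65 | .3898 | 457 | .3601 | 175 | .3425 | 96 |
| .70 | .4573 | 923 | .4231 | 455 | .4136 | 386 |
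| 1 | .5159 | 1470 | .5159 | 1420 | .5159 | 1470 |

*Table 3: The rules for welfare.*

By Lemma 12, $\Phi(s,u)\ge0$ for $u\le X(0)$. For larger $u$, the function $\Phi$ increases in $s$, and $\Phi(0,u)=\int_0^{1-u}Y\ge0$. Theorem 3 now provides the three rules. ∎

### Proof of Theorem 11

**The density of pairs.** Sort the quantiles as $b_1\ge\dots\ge b_n$ and $s_1\le\dots\le s_n$. The densities of the pairs $(s_k,b_k)$ sum to
$$\rho(s,b)=n^2\sum_{j=0}^{n-1}\binom{n-1}j^2\big(s(1-b)\big)^j\big((1-s)b\big)^{n-1-j}.$$
In particular $\rho(t,t)=\rho_0(4\tau)^{n-1}$, where $\rho_0=n^2\binom{2n-2}{n-1}4^{1-n}\sim n^{3/2}/\sqrt\pi$.

Call $t$ *central* if $|t-\frac12|\le n^{-1/4}$. Uniformly over $t-\frac1n\le s\le t\le b\le t+\frac1n$, we claim that
$$\rho(s,b)=\begin{cases}(1+o(1))\,\rho(t,t)&\text{if $t$ is central,}\\ e^{-\Omega(\sqrt n)}&\text{otherwise.}\end{cases}\tag{5}$$

The second case follows from $\rho(s,b)\le n^2(4(1-s)b)^{n-1}\le n^2(4\tau+8/n)^{n-1}$.

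For the first case, put $L=\ln\frac{(1-s)b}{s(1-b)}=O(1/n)$. Then
$$\frac{\rho(s,b)}{\sqrt{\rho(s,s)\rho(b,b)}}=\mathbb E\,e^{L(\frac{n-1}2-H)},$$
where $H$ is hypergeometric with $n-1$ draws and mean $\frac{n-1}2$. This expectation is at least $1$ by Jensen's inequality. It is at most $e^{nL^2/8}$ by comparison with sampling with replacement [Hoe63, Theorem 4]. Finally, $\ln\rho(t,t)$ has derivative $O(n^{3/4})$ near central $t$. This proves (5).

**Rules with a wedge.** For $0\le\delta\le1/n$, let pair $k$ trade if and only if $b_k-s_k\ge\delta$. This is the efficient allocation after adding $\delta$ to the sellers' quantiles, so it is monotone. Denote its functions by $X_\delta,Y_\delta,D_\delta,\sigma_\delta$. Then $D_\delta(t)$ is the expected number of trading pairs with $s_k<t<b_k$.

Let $I(t)$ count the buyers above $t$ and $J(t)$ the sellers below $t$. The first best has $D_0=\mathbb E\min\{I,J\}$. So $n\tau\le D_0\le n/2$ everywhere, and $D_0\sim n/2$ at central $t$.

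A buyer at quantile $t$ who is the $i$-th highest trades exactly when $i\le J(t-\delta)$. Size-biasing the binomial distribution gives
$$(1-t)Y_\delta(t)=\mathbb E\big[I(t);\,I(t)\le J(t-\delta)\big],\qquad tX_\delta(t)=\mathbb E\big[J(t);\,J(t)\le I(t+\delta)\big].$$
The number of trading pairs that straddle $t$ is $I(t)$ on the first event and $J(t)$ on the second. Both events occur together only if $I(t)=J(t)$. Hence $\sigma_\delta\ge-\Delta$, with equality when $\delta=0$, where
$$\Delta(t)=\mathbb E[I;\,I=J]=\frac n2\binom{2n}n\tau^n=\frac{(2n-1)\tau}{n^2}\,\rho(t,t)\le\frac{\rho(t,t)}{2n}.$$

**The guarantee.** Fix $\varepsilon\in(0,1)$ and let $\delta=(1+\varepsilon)/(2n)$. Comparing the wedge rule with the first best gives
$$\ell(t):=D_0(t)-D_\delta(t)=\iint_{s<t<b<s+\delta}\rho,$$
$$\sigma_\delta(t)=-\Delta(t)-\ell(t)+t\int_t^{t+\delta}\rho(t,b)\,db+(1-t)\int_{t-\delta}^t\rho(s,t)\,ds .$$

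At central $t$, (5) gives $\ell\le(1+o(1))\rho_0\delta^2/2$. It also gives $\sigma_\delta\ge\rho(t,t)\big((1-o(1))\delta-\frac1{2n}\big)$, which is nonnegative for large $n$.

At other $t$, the region defining $\ell$ has area at most $2\delta\tau$, so $\ell\le\tau e^{-\Omega(\sqrt n)}$. There we also have $\sigma_\delta\ge-\Delta\ge-\tau^3e^{-\Omega(\sqrt n)}$.

To cover this last deficit, use the following rule instead with probability $n^{-2}$. Draw $a$ uniformly from $[0,\frac12]$, and let one fixed buyer and one fixed seller trade if $s\le a$ and $b\ge1-a$. For a given $a$, (1) yields $\sigma(t)=a^2\mathbf 1_{a<t<1-a}$. Averaging over $a$ gives $\sigma\ge\frac23\tau^3$.

For large $n$ the mixture therefore has $\sigma\ge0$ everywhere. By Lemma 1, it is feasible for every $F$. Its relative loss in gains from trade is at most
$$n^{-2}+\sup_t\frac{\ell(t)}{D_0(t)}\le(1+o(1))\frac{\rho_0\delta^2}{n}=\frac{(1+\varepsilon)^2+o(1)}{4\sqrt\pi\,n^{3/2}} .$$
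For welfare, the denominator $D_0$ is replaced by $n(1-t)+D_0(t)$, which is $(1+o(1))n$ at central $t$. This halves the bound. Now let $\varepsilon\to0$.

**The hard distribution.** Let $\kappa=n^{3/4}$, and define $F$ by $v(0)=0$ and $v'(t)=e^{-\kappa|t-1/2|}$. Put $V=v(1)$ and $\lambda=1/(2n)$. Since $|v''|\le\kappa v'$ and $\lambda\kappa\le1$, the functions $\varphi$ and $\psi$ of Lemma 2 are increasing. So the bound in that lemma is maximized by trading sorted pairs.

Write $G=v(b)-v(s)$ and $R=s\,v'(s)+(1-b)v'(b)$. Every feasible mechanism has
$$\mathsf{GFT}\le\iint_{s<b}\big((1+\lambda)G-\lambda R\big)_+\,\rho
=\mathsf{OPT\text{-}GFT}-\lambda\int_0^1\Delta v'+\iint_{s<b}\big(\lambda R-(1+\lambda)G\big)_+\,\rho .$$
The equality uses $\iint_{s<b}(G-R)\rho=\int\sigma_0v'=-\int\Delta v'$.

The interval $|t-\frac12|\le n^{-2/3}$ carries a $1-o(1)$ fraction of $\int v'$, and $\Delta\sim\lambda\rho_0$ on it. So $\lambda\int\Delta v'\ge(1-o(1))\lambda^2\rho_0V$.

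For the last term, let $M=\max\{v'(s),v'(b)\}$. Then $R\le M$ and $G\ge M(1-e^{-\kappa(b-s)})/\kappa$. Since $\lambda\kappa\to0$, the integrand vanishes unless $b-s\le(1+o(1))\lambda$. In that range $M\sim v'(s)$, and (5) gives $\rho\le(1+o(1))\rho_0$. So the last term is at most
$$(1+o(1))\,\rho_0V\int_0^\infty\big(\lambda-(1-o(1))y\big)_+\,dy=\big(\tfrac12+o(1)\big)\lambda^2\rho_0V .$$

Every feasible mechanism thus loses at least $(\frac12-o(1))\lambda^2\rho_0V=(1-o(1))V/(8\sqrt{\pi n})$. Since $\mathsf{OPT\text{-}GFT}\le nV/2$ and $\mathsf{OPT\text{-}W}\le nV$, both matching lower bounds on the relative loss follow. ∎
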